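\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\title{Worst-Case Gaps of Partial Enumeration for Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial enumeration bounds a curvature segmentation energy from below by a linear
program on overlapping $k\times k$ patches. In experiments this bound is tight or
nearly so. We determine its worst case on $n\times n$ images with nonnegative data
costs. For $\pi/2$-precision curvature, the largest ratio between the optimum and
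the bound is $\Theta(\log(2n/k))$ for all $2\le k\le n$. The hard instances have
their foreground and background seeds on two translates of a Fibonacci lattice, and
the logarithm comes from Schmidt's discrepancy theorem. The matching upper bound
comes from a rounding scheme that preserves every pixel marginal.

Diagonal directions change the picture. For $\pi/4$ and $\pi/8$ precision, with any
weights that are zero on straight patterns and positive on all others, the bound can
be zero while the optimum is $\Omega(n^2/k)$. This holds for all patch sizes up to a
constant fraction of $n$. For fixed finite weights, no additive gap has larger order.
\end{abstract}

\section{Introduction}

Curvature is an attractive regularizer for segmentation because it preserves long
and thin structures. It is also much harder to optimize than length. For length,
thresholding the solution of a convex relaxation gives a global minimum \cite{NEC}.
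For curvature there are several discrete \cite{SKMC,EG,SK} and continuous
\cite{BPW,CP} relaxations, and their quality is mostly judged by experiment.

A particularly successful one is the \emph{partial enumeration} of Olsson, Ul\'en,
Boykov and Kolmogorov \cite{OUBK}. It treats every $k\times k$ patch as one variable
and requires overlapping patches to agree. In their curvature experiments the
resulting lower bound equals the optimum, or misses it by less than $0.1\%$. They
also point out that larger patches strengthen the bound, which becomes exact once a
patch covers the image. This raises two questions. Does the bound come with any
guarantee? How quickly does the guarantee improve with $k$?

We answer both up to constant factors. Throughout, the image has $n\times n$ pixels
and data costs are nonnegative. The results are the following.
\begin{itemize}
\item For $\pi/2$ precision the optimum can exceed the bound by a factor
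$\Omega(\log(2n/k))$ (Theorem~\ref{th:lower}). A guarantee within any fixed factor
therefore needs patches of side $\Omega(n)$.
\item For $\pi/2$ precision the factor is always $O(\log(2n/k))$
(Theorem~\ref{th:round}). Thus $2\times2$ patches already have a logarithmic
guarantee, and patches of side $n^{0.99}$ improve it by only a constant factor.
\item For $\pi/4$ and $\pi/8$ precision, when exactly the straight patterns are
free, there is no multiplicative guarantee until $k=\Omega(n)$. Below that size, and
for fixed finite weights, the worst additive gap is $\Theta(n^2/k)$. It occurs on
instances whose bound is zero (Theorem~\ref{th:diag}).
\end{itemize}
These are asymptotic worst-case statements with unoptimized constants. They show
that the tightness seen in \cite{OUBK} does not follow from the form of the energy
alone. Section~\ref{sec:model} defines the models. Sections~\ref{sec:two}
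and~\ref{sec:diag} state the results and describe the constructions. The proofs are
in the appendices.

\section{Patch relaxations and related work}\label{sec:model}

Let $V=\{0,\dots,n-1\}^2$. Pixel $(i,j)$ lies in column $i$ and row $j$. We consider
energies of labelings $x\in\{0,1\}^V$ of the form
\begin{equation}\label{eq:E}
E(x)=\sum_{p\in V}D_p(x_p)+K(x),\qquad K(x)=\sum_{\omega}w(x_\omega),
\end{equation}
where $\omega$ runs over the $r\times r$ windows contained in $V$. The weights
$w\ge0$ encode curvature. The cases $r=2,3,5$ correspond to the precisions
$\pi/2,\pi/4,\pi/8$ of \cite{OUBK}. The data costs $D_p$ are finite and nonnegative,
which can always be arranged by adding constants. The regularization parameter is
absorbed into them. We write $\OPT=\min_xE(x)$.

\myparagraph{The relaxation}
Let $r\le k\le n$. A \emph{patch} is a $k\times k$ square in $V$. A \emph{feasible
point} $\tau$ assigns to each patch $\alpha$ a probability distribution $\tau_\alpha$
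on $\{0,1\}^\alpha$, so that any two have the same marginal on their overlap. Every
set of pixels that fits in a patch then has a well-defined law. We write $\Ex_\tau$
for expectations under these laws and put
\begin{equation}\label{eq:LP}
K(\tau)=\sum_\omega\Ex_\tau w(x_\omega),\qquad
\LP_k=\min_\tau\Big\{\sum_p\Ex_\tau D_p(x_p)+K(\tau)\Big\}.
\end{equation}
Appendix~A of \cite{OUBK} shows that this is the relaxation underlying partial
enumeration. The lower bounds that TRW-S computes on the patch graph are at most
$\LP_k$. The marginals of $\tau$ are also feasible for every relaxation in Werner's
family \cite{Werner} whose clusters fit in $k\times k$ squares. Our gap instances
therefore apply to all these relaxations.

\myparagraph{Other relaxations of curvature}
Schoenemann et al.\ \cite{SKMC} and Strandmark and Kahl \cite{SK} use linear
programs on cell complexes, and El-Zehiry and Grady \cite{EG} use roof duality.
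Chambolle and Pock \cite{CP} prove that a continuous lifting, related to that of
Bredies, Pock and Wirth \cite{BPW}, is exact on sets with $C^2$ boundary. They also
discuss examples where it is not tight. It is well known that lifted curves can
cross at no cost, and our examples use this effect. We are not aware of an earlier
multiplicative guarantee for \eqref{eq:LP} with curvature weights, or of a lower
bound on its gap that grows with $n/k$.

\myparagraph{Other related work}
On planar graphs, Baker's method \cite{Baker} of cutting an instance into simple
pieces gives many approximation schemes. For maximization with nonnegative finite
values, the Sherali--Adams relaxation at a level depending on $\varepsilon$ but not
on the size of the graph has ratio $1+\varepsilon$ \cite{RWZ}. For minimization,
such schemes need extra conditions on the costs \cite{MWZ}. The easy upper bound in
Theorem~\ref{th:diag} is this standard cutting argument. It gives only additive
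control, because a cut creates corners on straight boundaries that cost nothing.
Depian et al.\ \cite{DDKW} prove NP-hardness and an $O(\OPT)$-approximation for a
related corner minimization problem in which cells may stay uncolored. The mixed
variation $\|\Delta u\|_1$ used below is the discrete Vitali variation. It is
classical in discrepancy theory, and Guillemet and Unser \cite{GU} study it as an
image regularizer.

\section{The gap for $\pi/2$-precision curvature}\label{sec:two}

Call a $2\times2$ square of pixels a \emph{block}. In units of $\pi/2$, the weights
of \cite{OUBK} are $1$ for a block with one or three foreground pixels, $4$ for a
checkerboard, and $0$ otherwise. Define the mixed difference
\[
\Delta u(i,j)=u(i+1,j+1)-u(i,j+1)-u(i+1,j)+u(i,j),
\]
and let $\|\Delta u\|_1$ be the sum of its absolute values over all blocks. On each
block of a binary labeling we have $|\Delta x|\le w\le2|\Delta x|$. Hence
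\begin{equation}\label{eq:KDelta}
\|\Delta x\|_1\le K(x)\le2\|\Delta x\|_1 .
\end{equation}
Let $\Gap(n,k)$ be the supremum of $\OPT/\LP_k$ over all nonnegative data costs,
with $0/0=1$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for the $\pi/2$ weights and all
$2\le k\le n$,
\[
\Gap(n,k)\ge c\log(2n/k).
\]
Data costs with values in $\{0,4\}$ suffice.
\end{theorem}

\begin{theorem}\label{th:round}
Take the $\pi/2$ weights, let $2\le k\le n$, and put $d=\lceil\log_2(n/k)\rceil$.
For every feasible point $\tau$ there is a random labeling $X\in\{0,1\}^V$ with
\[
\Ex X_p=\Ex_\tau x_p\quad\text{for all }p\in V,\qquad
\Ex K(X)\le(32d+150)\,K(\tau).
\]
In particular $\Gap(n,k)\le32d+150$.
\end{theorem}

Together the theorems give $\Gap(n,k)=\Theta(\log(2n/k))$. They are proved in
Appendices~\ref{app:lower} and~\ref{app:round}.

\subsection{Hard instances using lattices}

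Let $q=F_m$ and $q'=F_{m-1}$ be consecutive Fibonacci numbers, where $F_0=0$ and
$F_1=1$. The Fibonacci lattice is
\begin{equation}\label{eq:lattice}
\Lambda=\{(i,j)\in\Z^2: j\equiv q'i \pmod q\}.
\end{equation}
On a $q\times q$ image, put foreground seeds on one coset of $\Lambda$ and background
seeds on another. Every rectangle with at least $5q$ pixels contains seeds of both
kinds. We deduce that a segmentation needs $\Omega(q)$ corners.

The fractional solution is a rescaled discrepancy function of $\Lambda$. There is a
$\Lambda$-periodic function $g$ with $\Delta g=\one_\Lambda-1/q$. Its mixed variation
on the image is at most $2q$, while Schmidt's theorem forces its range to have length
$\Omega(\log q)$. After rescaling $g$ to $[0,1]$, the variation is $O(q/\log q)$. By
periodicity, the values $1$ and $0$ are taken on entire cosets, and these are where
we place the seeds. Finally, magnifying the image by a factor $k$ leaves its corners
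unchanged, and a patch then sees at most one block of the original.

\subsection{Rounding using a tree of columns}

Thresholding does not work for corners. The function
$u(i,j)=\frac12(i\bmod2)+\frac12(j\bmod2)$ is an average of two labelings without
corners, but each of its nontrivial superlevel sets has a corner in every block.

We threshold oscillations instead of values. Arrange the columns in a balanced binary
tree, and draw one uniform number $\xi$ for the whole image. In each row, every
maximal tree interval on which the fractional solution oscillates by less than $\xi$
gets a constant label. The label depends on how the range over this interval sits
inside the range over its parent. Leaves that oscillate more are sampled from $\tau$.
The decisions inside a parent interval are unchanged when a constant is added to the
row there. They therefore change from row to row only in response to mixed
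differences, and each mixed difference is charged at most a constant number of times
per level.

The rounding reads only the marginals of $\tau$ on $k\times2$ rectangles. These have
$4^k$ labelings, compared with $2^{k^2}$ for a full patch.

\section{The gap for $\pi/4$ and $\pi/8$ precision}\label{sec:diag}

We use the directions of the standard 8- and 16-neighborhoods,
\[
N_3=\{(\pm1,0),(0,\pm1),(\pm1,\pm1)\},\qquad
N_5=N_3\cup\{(\pm1,\pm2),(\pm2,\pm1)\}.
\]
Fix $r\in\{3,5\}$. A \emph{half-plane} is a set $\{p\in\Z^2:\nu\cdot p\ge c\}$ with
$\nu\in N_r$ and $c\in\Z$. An $r\times r$ pattern is \emph{straight} if it is the
restriction of the indicator of a half-plane. This includes the constant patterns.

\begin{theorem}\label{th:diag}
Let $r\in\{3,5\}$. Suppose that $w=0$ on straight patterns and that $w\ge w_0>0$ on
all other patterns, where the value $+\infty$ is allowed. There are absolute
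constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(a)] If $r\le k\le n/C$, there are data costs with values in $\{0,1\}$ such that
\[
\LP_k=0\qquad\text{and}\qquad\OPT\ge c\min(1,w_0)\,n^2/k .
\]
\item[(b)] If also $w\le w_1<\infty$, then $\OPT\le\LP_k+2(r-1)w_1n^2/k$ for all
$r\le k\le n$ and all data costs.
\end{itemize}
\end{theorem}

Infinite weights represent forbidden patterns, and we use $0\cdot\infty=0$. The
weights in \cite{OUBK} solve an underdetermined linear system, and a solution may
vanish on some curved patterns. For such weights our instance still has $\LP_k=0$,
but we do not claim the lower bound on $\OPT$.

The instance is a geometric version of the half-integral vertex cover of a triangle.
Take thin vertical, horizontal and diagonal strips, arranged so that no patch meets
all three kinds. The data term asks for foreground where two strips cross and for
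background outside the strips. The relaxation selects every strip with probability
$1/2$ and pays nothing. A true segmentation must select a strip at each crossing, and
it cannot select both without a corner. It therefore pays on every triangle of strips.
Grouping the strips into bundles of $k$ gives $\Omega(n^2/k)$ triangles with well
separated boundaries. The proof is in Appendix~\ref{app:diag}.

\appendix

\section{The lattice instance}\label{app:lower}

In this appendix $q=F_m\ge5$ and $W=\{0,\dots,q-1\}^2$. The lattice $\Lambda$ is
given by \eqref{eq:lattice}. Since $\gcd(q,q')=1$, every coset of $\Lambda$ in $\Z^2$
meets every row and every column of $W$ exactly once.

\subsection{Fractional labelings}

\begin{lemma}\label{lem:local}
For every $u:W\to[0,1]$ there is a feasible point $\sigma$ on $W$, with patch size
$2$, such that $\Ex_\sigma x_p=u(p)$ for all $p$ and $K(\sigma)\le2\|\Delta u\|_1$.
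\end{lemma}

\begin{proof}
Fix a block. If the two horizontal differences of $u$ are both positive or both
negative, let $a$ be the smaller of their absolute values, and let $y^h$ be the
indicator of the column with the larger values. Otherwise put $a=0$ and $y^h=0$.
Define $b$ and $y^v$ in the same way from the vertical differences. Let
\[
u'=u-ay^h-by^v .
\]
Each difference of $u'$ between adjacent pixels is zero or has the sign of the
corresponding difference of $u$. The absolute values of the two horizontal
differences of $u'$ sum to $|\Delta u|$, and so do those of the two vertical ones.

Start at any pixel. Move to the column where $y^h=0$ if $a>0$, and then to the row
where $y^v=0$ if $b>0$. This does not increase $u'$, and it ends at a pixel where
$u'=u\ge0$. The opposite moves do not decrease $u'$ and end where $u'=u-a-b$. Hence
$0\le u'\le1-a-b$.

Label the block by $y^h$ with probability $a$ and by $y^v$ with probability $b$. With
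the remaining probability use $\one[u'>s]$, where $s$ is uniform on $[0,1-a-b]$. The
mean of this labeling is $u$. If $p,p'$ are adjacent and $u(p)\le u(p')$, then
$x_p\le x_{p'}$ always holds. The law of $(x_p,x_{p'})$ is thus determined by $u(p)$
and $u(p')$, so the distributions of different blocks agree on overlaps.

The labelings $y^h$ and $y^v$ cost nothing. The weight of any labeling is at most the
number of adjacent pairs with different labels. So the thresholded part contributes
at most the sum of the four absolute differences of $u'$, which is $2|\Delta u|$.
\end{proof}

We use Schmidt's theorem \cite{Schmidt} in the following form. There is $c_0>0$ such
that, for every set $P$ of $N\ge2$ points in $[0,1)^2$, some $s,t\in[0,1]$ satisfy
\[
\big|\,|P\cap([0,s)\times[0,t))|-Nst\,\big|\ge c_0\log N .
\]

\begin{lemma}\label{lem:disc}
There are distinct cosets $\Lambda_0,\Lambda_1$ of $\Lambda$ and a function
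$u:W\to[0,1]$ such that $u=0$ on $\Lambda_0\cap W$, $u=1$ on $\Lambda_1\cap W$, and
$\|\Delta u\|_1=O(q/\log q)$.
\end{lemma}

\begin{proof}
For $G:\Z/q\Z\to\mathbb R$ put $\partial_aG(z)=G(z+a)-G(z)$. If $a$ is coprime to
$q$, the kernel of $\partial_a$ consists of the constants. Then $\partial_a$ is a
bijection on the functions of mean zero. Hence there is $G$ with
$\partial_1\partial_{-q'}G=\one_{\{0\}}-1/q$. The function $g(i,j)=G(j-q'i)$ on $\Z^2$
is constant on cosets of $\Lambda$ and satisfies
\[
\Delta g=\one_\Lambda-1/q .
\]
Let $R=\max g-\min g$, which is positive. Summing $\Delta g$ over a rectangle gives,
for integers $0\le a,b\le q$,
\[
\big|\,|\Lambda\cap([0,a)\times[0,b))|-ab/q\,\big|
=|g(a,b)-g(a,0)-g(0,b)+g(0,0)|\le2R .
\]
Apply Schmidt's theorem to the $q$ points of $(\Lambda\cap W)/q$, and take
$a=\lceil sq\rceil$ and $b=\lceil tq\rceil$. The two point counts agree, and
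$|ab/q-qst|\le2$. Thus $2R\ge c_0\log q-2$.

Put $u=(g-\min g)/R$. Let $\Lambda_0$ and $\Lambda_1$ be cosets on which $g$ is
minimal and maximal, respectively. On $W$ we have $\|\Delta g\|_1\le2q$, so
$\|\Delta u\|_1\le2q/R$.
\end{proof}

\subsection{Binary labelings}

The next fact is known, and its sharp form is in \cite{BH}. We include a short proof.

\begin{lemma}\label{lem:disp}
A rectangle of pixels in $W$ that misses a coset of $\Lambda$ has fewer than $5q$
pixels.
\end{lemma}

\begin{proof}
For $0\le s\le m$ let $v_s=(F_s,(-1)^{s+1}F_{m-s})$. The vectors $v_0=(0,-q)$ and
$v_1=(1,q')$ form a basis of $\Lambda$, and $v_{s+1}=v_s+v_{s-1}$. So every pair
$v_s,v_{s+1}$ is a basis. Each translate of the parallelogram it spans meets every
coset. The bounding box of this parallelogram has width $F_{s+2}$ and height
$F_{m-s+1}$.

A rectangle with $a$ columns and $b$ rows is the set of integer points of an open box
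with sides $a+1$ and $b+1$. Choose $0\le s\le m-2$ with $F_{s+2}\le a<F_{s+3}$. If the
rectangle misses a coset, then $b<F_{m-s+1}$. Therefore
$ab<F_{s+3}F_{m-s+1}\le F_{m+3}\le5q$.
\end{proof}

\begin{lemma}\label{lem:corners}
If $y\in\{0,1\}^W$ is $0$ on one coset of $\Lambda$ and $1$ on another, then
$\|\Delta y\|_1\ge(q-5)/15$.
\end{lemma}

\begin{proof}
Call a block \emph{active} if $\Delta y\ne0$ on it, and let $N\le\|\Delta y\|_1$ be the
number of active blocks. No row or column of $y$ is constant. Split each row into
maximal constant runs. Merge runs of consecutive rows that have the same columns and
the same label. This partitions $W$ into constant rectangles, which we count by their
first rows.

Suppose row $0$ changes label between columns $i$ and $i+1$. Some block on these two
columns is active. Otherwise $y(i+1,j)-y(i,j)$ would have the same nonzero value for
all $j$, and column $i$ would be constant. So row $0$ has at most $N+1$ runs.

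Now take a run of row $j+1$ that meets no active block on rows $j,j+1$. The two rows
have the same horizontal differences inside the run and across its ends. At least one
end is a change of label, because the row is not constant. Hence row $j$ has the same
run with the same label. Every rectangle that starts in row $j+1$ therefore meets an
active block on rows $j,j+1$. Such a block meets at most two runs of row $j+1$.

There are thus at most $3N+1$ rectangles. Each misses a coset, so
Lemma~\ref{lem:disp} gives $q^2\le5q(3N+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Since the ratio $\OPT/\LP_k$ is always at least $1$, we may assume that $n/k$ is large.
Let $q$ be the largest Fibonacci number with $q\le n/k$, so that $q\ge n/(2k)$. Split
$\{0,\dots,n-1\}$ into $q$ intervals of length at least $k$. Let $\phi:V\to W$ replace
each coordinate by the index of its interval. Choose one element in each interval.
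This gives a $q\times q$ subgrid of $V$, which $\phi$ identifies with $W$.

Take $u,\Lambda_0,\Lambda_1$ from Lemma~\ref{lem:disc}. For $p$ in the subgrid put
$D_p(1)=4$ if $\phi(p)\in\Lambda_0$, and $D_p(0)=4$ if $\phi(p)\in\Lambda_1$. All other
data costs are zero.

\myparagraph{The relaxation}
Take $\sigma$ from Lemma~\ref{lem:local}. For each patch $\alpha$, the set
$\phi(\alpha)$ lies in a block of $W$. Draw $y$ from the law that $\sigma$ gives to
this set, and let $\tau_\alpha$ be the law of $y\circ\phi$. The marginal on
$\alpha\cap\alpha'$ depends only on the law of $\phi(\alpha\cap\alpha')$, so $\tau$ is
feasible. Its data cost is zero. Each block of $W$ is the image of exactly one block
of $V$. All other blocks of $V$ have two equal rows or two equal columns, and cost
nothing. Hence
\[
\LP_k\le K(\sigma)=O(q/\log q).
\]

\myparagraph{The optimum}
Let $x\in\{0,1\}^V$, and let $y$ be its restriction to the subgrid. The mixed
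differences of $y$ are sums of those of $x$ over disjoint sets of blocks. So
$\|\Delta y\|_1\le K(x)$ by \eqref{eq:KDelta}. Now flip every pixel of $y$ that pays a
data cost. Each flip increases $\|\Delta y\|_1$ by at most $4$, which is the cost paid.
Lemma~\ref{lem:corners} applies to the result and gives $E(x)\ge(q-5)/15$.

It follows that $\OPT/\LP_k=\Omega(\log q)=\Omega(\log(2n/k))$. \qed

\section{The rounding scheme}\label{app:round}

\subsection{A coupling lemma}

The following lemma lets many random sequences use one common random number to decide
when they are nonzero. Their expected movement grows by only a constant factor. The
proof uses the standard device of randomly shifted dyadic classes.

\begin{lemma}\label{lem:couple}
Let $\mathcal Z$ be a finite subset of a normed space, with $\|z\|\ge1$ for all nonzero
$z\in\mathcal Z$. Let $Z_0,\dots,Z_{n-1}$ be random elements of $\mathcal Z$, with a
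given coupling of each consecutive pair. Let $\xi$ be uniform on $(0,1]$. Using $\xi$
and further randomness, one can construct $\tilde Z_0,\dots,\tilde Z_{n-1}$ such that
\begin{itemize}
\item[(i)] $\tilde Z_j$ has the law of $Z_j$;
\item[(ii)] $\tilde Z_j\ne0$ if and only if $\xi\le\Pr[Z_j\ne0]$;
\item[(iii)] $\Ex\|\tilde Z_{j+1}-\tilde Z_j\|\le25\,\Ex\|Z_{j+1}-Z_j\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $(1/2,1]$, independently of $\xi$, and condition on it.
For $i\ge0$, class $i$ consists of the $z$ with $\theta2^i\le\|z\|<\theta2^{i+1}$.
Class $-1$ is $\{0\}$. For $Z=Z_j$, let $a_i$ be the probability that the class of $Z$
is at least $i$, and let $C_i=(a_{i+1},a_i]$. These intervals partition $(0,1]$, and
$|C_i|$ is the probability of class $i$. For every $\xi\in C_i$, we give $\tilde Z_j$
the law of $Z$ conditioned on class $i$. This ensures (i) and (ii).

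It remains to couple consecutive terms given $\xi$ and $\theta$. The couplings can then
be joined into a Markov chain. Write $Z=Z_j$ and $Z'=Z_{j+1}$, and use primes for the
quantities of $Z'$. For $i\ge0$, let $e_i$ be the probability that exactly one of
$\|Z\|,\|Z'\|$ is at least $\theta2^i$. For $i\ge-1$, let $b_i$ be the probability that
both are in class $i$, and let $\mu_i=\max(|C_i|,|C_i'|)$. We have
$|a_i-a_i'|\le e_i$, and for $i\ge0$
\begin{equation}\label{eq:classes}
|C_i\,\triangle\,C_i'|\le e_i+e_{i+1},\qquad \mu_i-b_i\le e_i+e_{i+1}.
\end{equation}

Suppose $\xi\in C_i\cap C_i'$. On pairs $(z,z')$ in class $i$, consider the measure
$\Pr[Z=z,Z'=z']/\mu_i$. It has mass $b_i/\mu_i$, and its marginals are dominated by the
two required conditional laws. Extend it to a coupling of these laws, and call the
original measure the \emph{main part}. For all other $\xi$, use any coupling, with no
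main part.

After integration over $\xi$, the main parts are dominated by the law of $(Z,Z')$,
because $|C_i\cap C_i'|\le\mu_i$. They contribute at most $\Ex\|Z-Z'\|$ to the expected
distance. For $i\ge0$, the probability of being outside the main part with $\tilde Z$
in class $i$ is
\[
|C_i\setminus C_i'|+|C_i\cap C_i'|\,(1-b_i/\mu_i)\le2(e_i+e_{i+1})
\]
by \eqref{eq:classes}; classes with $\mu_i=0$ can be ignored. The same bound holds for
$\tilde Z'$. Outside the main part we bound the distance by
$\|\tilde Z\|+\|\tilde Z'\|$. This contributes at most
\[
2\sum_{i\ge0}2^{i+1}\cdot2(e_i+e_{i+1})\le12\sum_{i\ge0}2^ie_i .
\]
Finally, average over $\theta$. The threshold $\theta2^i$ is uniform on
$(2^{i-1},2^i]$, and these intervals are disjoint. Hence
\[
\Ex_\theta\sum_{i\ge0}2^ie_i\le2\,\Ex\big|\|Z\|-\|Z'\|\big|\le2\,\Ex\|Z-Z'\| ,
\]
which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:round}}

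Halve the set of columns $d$ times, as evenly as possible. This gives a binary tree of
intervals with root $U=\{0,\dots,n-1\}$. Since $n/k\le2^d\le n$, each leaf has between
$1$ and $k$ columns. Write $I^+$ for the parent of $I$. For a vector $y$ indexed by
columns, put
\[
\tv_I(y)=\sum_{i:\,i,i+1\in I}|y_{i+1}-y_i| .
\]

\myparagraph{Construction}
Fix a row $j$, which we omit from the notation, and let $u_i=\Ex_\tau x_{(i,j)}$. For a
leaf $S$, let $Y_S$ have the law that $\tau$ gives to $S\times\{j\}$. Put $Z_S=Y_S$ if
$Y_S$ is not constant, and $Z_S=0$ otherwise. Define
\[
m_S=\Pr[Y_S\equiv1],\qquad M_S=\Pr[Y_S\not\equiv0].
\]
Then $\Pr[Z_S\ne0]=M_S-m_S$, and for every $i\in S$
\begin{equation}\label{eq:mM}
m_S=u_i-\Pr[(Z_S)_i=1],\qquad M_S=u_i+\Pr[Z_S\ne0,\ (Z_S)_i=0].
\end{equation}
For any node $I$, let $m_I=\min m_S$ and $M_I=\max M_S$ over the leaves $S\subseteq I$.
Set $m_{U^+}=0$ and $M_{U^+}=1$. Define the interval
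\[
J_I=(M_I-m_I,\ M_I-m_{I^+}].
\]
It has length $m_I-m_{I^+}$ and lies in $(M_I-m_I,\ M_{I^+}-m_{I^+}]$. So, along the
path from a leaf $S$ to the root, the $J_I$ are disjoint subsets of $(M_S-m_S,1]$ with
total length $m_S$.

The rectangle $S\times\{j,j+1\}$ fits in a patch, so $\tau$ couples the variables $Z_S$
of consecutive rows. Apply Lemma~\ref{lem:couple} to each leaf, with the same $\xi$ for
all leaves and with the norm
\[
\|z\|=|z_{\min S}|+\tv_S(z)+|z_{\max S}| .
\]
Extend each $\tilde Z_S$ by zero outside $S$, and define row $j$ of $X$ to be
\begin{equation}\label{eq:X}
\sum_{\text{leaves }S}\tilde Z_S+\sum_{\text{nodes }I}\one[\xi\in J_I]\,\one_I .
\end{equation}
By disjointness and property (ii), at most one term is nonzero at each pixel. So $X$ is
binary. By property (i) and \eqref{eq:mM}, its mean in column $i\in S$ is
$\Pr[(Z_S)_i=1]+m_S=u_i$.

\myparagraph{Cost of the leaf terms}
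Fix rows $j$ and $j+1$, and use primes for the latter. Put
\[
v(I)=\sum_{i:\,i,i+1\in I}\Ex_\tau|\Delta x(i,j)| .
\]
The values $v(I)$ on any one level of the tree sum to at most $v(U)$. For a leaf,
$v(S)=\Ex\,\tv_S(Y_S'-Y_S)$. If $\tv_S(Y_S'-Y_S)=0$, then $Y_S$ and $Y_S'$ are equal or
both constant, and so $Z_S=Z_S'$. Thus
\begin{equation}\label{eq:Zchange}
\Pr[Z_S\ne Z_S']\le v(S).
\end{equation}
Also, $Z_S$ and $Y_S$ differ by a constant vector, and so do $Z_S'$ and $Y_S'$. Hence
$\Ex\|Z_S'-Z_S\|\le3v(S)$. The norm bounds $\tv_U$ of the extension by zero, so property
(iii) gives
\begin{equation}\label{eq:leafcost}
\sum_S\Ex\,\tv_U(\tilde Z_S'-\tilde Z_S)\le75\,v(U).
\end{equation}

\myparagraph{Cost of the interval terms}
Let $I$ be an internal node with first column $i_0$, and put
$\delta=u_{i_0}'-u_{i_0}$. Let $S\subseteq I$ be a leaf with first column $i$. Then
\[
|u_i'-u_i-\delta|\le\sum_{i_0\le l<i}\Ex_\tau|\Delta x(l,j)|\le v(I)-v(S).
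\]
By \eqref{eq:mM} and \eqref{eq:Zchange}, both $m_S'-m_S$ and $M_S'-M_S$ are within
$v(I)$ of $\delta$. Taking minima and maxima preserves this property. It therefore holds
for $I$ and for its two children.

For a child $I_1$ of $I$, each endpoint of $J_{I_1}$ is a difference of two of these
quantities. The shift $\delta$ cancels, so each endpoint moves by at most $2v(I)$.
Therefore $|J_{I_1}\triangle J_{I_1}'|\le4v(I)$. Since $\tv_U(\one_{I_1})\le2$, the two
children together contribute at most $16v(I)$ to the expected value of $\tv_U$ of the
difference of the two rows. The root term contributes nothing, because
$\tv_U(\one_U)=0$. There are $d$ levels of internal nodes. Together with
\eqref{eq:leafcost}, this gives
\[
\Ex\sum_i|\Delta X(i,j)|\le(16d+75)\,v(U).
\]

Now sum over $j$. Since $|\Delta x|\le w$ on each block, the values $v(U)$ sum to at most
$K(\tau)$. By \eqref{eq:KDelta}, $\Ex K(X)\le(32d+150)K(\tau)$. The expected data cost of
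$X$ equals that of $\tau$, which is nonnegative. Taking $\tau$ optimal gives
$\OPT\le(32d+150)\LP_k$. \qed

\section{Diagonal directions}\label{app:diag}

\subsection{Straight boundaries continue}

Fix $r\in\{3,5\}$. For a block $Q$, let $Q^*$ be the $(r-1)\times(r-1)$ square of pixels
with the same center.

\begin{lemma}\label{lem:unique}
If the indicators of two half-planes agree on $Q^*$ and are not constant on $Q$, then the
half-planes are equal.
\end{lemma}

\begin{proof}
For $r=3$, twelve half-planes cut $Q$. They give twelve different patterns, namely four
with two foreground pixels and eight with one or three.

For $r=5$, let $Q=\{0,1\}^2$ and $Q^*=\{-1,0,1,2\}^2$. By symmetry, the first half-plane
$\{\nu\cdot p\ge c\}$ is one of those in the table.
\begin{center}
\begin{tabular}{llll}
\toprule
$\nu$ & $c$ & $t$ & $p$\\
\midrule
$(0,1)$ & $1$     & $(2,1)$  & $(0,0)$\\
        &         & $(-2,1)$ & $(1,0)$\\
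$(1,1)$ & $1,2$   & $(2,-1)$ & $(c-2,1)$\\
        &         & $(-1,2)$ & $(1,c-2)$\\
$(1,2)$ & $1,2,3$ & $(1,0)$ and $(-1,1)$ & $(0,0),(1,0),(0,1)$ for $c=1,2,3$\\
\bottomrule
\end{tabular}
\end{center}
In every case $p$ and $p+t$ lie in $Q^*$, with $\nu\cdot p=c-1$ and $\nu\cdot(p+t)=c$. The
second half-plane also contains $p+t$ and not $p$. Its normal $(a,b)$ therefore has
positive inner product with both listed vectors $t$. In the three cases this means
$b>2|a|$, or $a/2<b<2a$, or $0<a<b$. The only solution in $N_5$ is $\nu$. The pair $p,p+t$
then determines $c$.
\end{proof}

Fix a labeling $x$. Call a block \emph{clean} if the four $r\times r$ windows centered at
its pixels lie in $V$ and are straight. Each of these windows contains $Q^*$. So if $Q$ is
clean and $x$ is not constant on $Q$, Lemma~\ref{lem:unique} gives a unique half-plane
$H(Q)$ whose indicator equals $x$ on all four windows. The \emph{line} of the half-plane
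$\{\nu\cdot p\ge c\}$ is $\{y\in\mathbb R^2:\nu\cdot y=c-\frac12\}$. We identify a block
with the closed unit square spanned by its pixels. The line meets a block exactly when the
indicator of the half-plane is not constant on it.

\begin{lemma}\label{lem:prop}
Let $Q$ be clean with $x$ not constant on $Q$. Suppose that a segment of the line of $H(Q)$
meets $Q$ and meets only clean blocks. Then, on every block $Q'$ that the segment meets,
$x$ is not constant and $H(Q')=H(Q)$.
\end{lemma}

\begin{proof}
The segment is connected, so by induction it is enough to treat a block $Q'$ that touches
$Q$. Then $(Q')^*$ lies in the union of the four windows of $Q$, where $x=\one_{H(Q)}$. The
line meets $Q'$, so $x$ is not constant on $Q'$. Now apply Lemma~\ref{lem:unique}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:diag}}

\myparagraph{The instance}
Put $P=4000$, $B=kP$ and $L=16B$, and assume $n\ge2L$. Define
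\[
\ell_1(i,j)=i,\qquad\ell_2(i,j)=j,\qquad\ell_3(i,j)=L/2-i-j .
\]
For $s=1,2,3$ let
\[
A_s=\{p:\ \ell_s(p)\bmod L\in[tP,tP+9]\text{ for some integer }0\le t<k\}.
\]
Each $A_s$ is a union of parallel strips.

No $B\times B$ square meets all three sets. Indeed, suppose it contains $p_s\in A_s$ for
$s=1,2,3$. Then $\sum_s\ell_s(p_s)$ lies in $[0,3B)$ modulo $L=16B$. But this sum is within
$2B$ of $\sum_s\ell_s(p_3)=8B$, a contradiction.

Put $D_p(1)=1$ if $p$ lies in none of the sets, and $D_p(0)=1$ if $p$ lies in two of them.
All other data costs are zero.

\myparagraph{The relaxation}
On labelings of $V$, consider the signed measure
\[
\tfrac12\big(\delta_{\one_{A_1}}+\delta_{\one_{A_2}}+\delta_{\one_{A_3}}-\delta_0\big),
\]
and let $\tau_\alpha$ be its marginal on the patch $\alpha$. Some $A_s$ misses $\alpha$, and
its term cancels the negative one. So $\tau_\alpha$ is a probability distribution. The
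$\tau_\alpha$ agree on overlaps because they are marginals of one measure.

On an $r\times r$ window, $\ell_s$ takes at most nine consecutive values. So every window of
$\one_{A_s}$ is straight, and $K(\tau)=0$. The mean label of a pixel is half the number of
sets containing it, so the data cost is also zero. Thus $\LP_k=0$.

\myparagraph{The optimum}
For integers $1\le a,b\le\lfloor n/L\rfloor-1$ and $0\le t<k$, consider the triangle
\[
T=\{y\in\mathbb R^2:\ \ell_1(y)\ge aL+tP,\ \ \ell_2(y)\ge bL+tP,\ \
\ell_3(y)\ge-(a+b)L+tP\}.
\]
Its legs have length $L/2-3tP>0$, and each side runs along the edge of a strip. For fixed
$a,b$ the triangles are nested. The boundaries of any two triangles are at Euclidean
distance at least $P/\sqrt2>2000$, and all of them are at distance more than $2000$ from the
border of the image. The number of triangles is
\[
k(\lfloor n/L\rfloor-1)^2\ge\frac{kn^2}{9L^2}=\Omega(n^2/k).
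\]
It therefore suffices to prove the following for every labeling $x$ and every $T$. Within
distance $1000$ of $\partial T$, some pixel pays a data cost or is the center of a window
that is not straight.

Suppose this fails. Then all blocks within distance $500$ of $\partial T$ are clean, and
their pixels pay no data cost. Let $z$ be a vertex of $T$. It is a pixel that lies in two
strips, so $x_z=1$. No other strip comes within distance $1000$ of $z$. For parallel strips
this follows from their spacing, and for the third family from the statement about
$B\times B$ squares.

Decrease by one each of the two forms $\ell_s$ that define $z$. This gives a pixel in no
strip, which has label $0$ and is at most three grid steps from $z$. Some adjacent pair on
the way has different labels. Let $Q$ be a block containing this pair. The line of $H(Q)$
passes between the two pixels, at a point $y\in Q$ with $|y-z|\le3$.

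Follow this line from $y$ for distance $100$, to a point $y'$. By Lemma~\ref{lem:prop}, a
block containing $y'$ has a foreground pixel. That pixel lies in one of the two strips at
$z$. So $y'$ is within $9+\sqrt2<11$ of the line supporting one of the two sides at $z$.
Nonparallel directions in $N_5$ make an angle whose sine is at least $1/\sqrt{10}$. If our
line were not parallel to that side, the distance would be at least $100/\sqrt{10}-3>11$.
Hence the line of $H(Q)$ is parallel to a side through $z$ and within distance $3$ of it.
Call this side \emph{marked}. By Lemma~\ref{lem:prop}, $H(Q')=H(Q)$ for every block $Q'$
containing a point of the line within distance $100$ of the marked side.

Each vertex of $T$ lies on a marked side, so at least two sides are marked. Their supporting
lines meet at an angle of at least $\pi/4$. The two corresponding half-plane lines therefore
cross within distance $6\sqrt2$ of the common vertex. For a block $Q'$ containing the
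crossing point, $H(Q')$ equals two half-planes with nonparallel normals. This contradiction
proves (a).

\myparagraph{The upper bound}
Let $\tau$ be optimal. Cut $V$ into tiles with sides at most $k$, using at most $n/k$ cuts in
each direction. Label the tiles independently, each with the law that $\tau$ gives it. The
data terms and the windows inside tiles have the same expected cost as under $\tau$. Each cut
passes through at most $(r-1)n$ windows. Each of these costs at most $w_1$ in the sample and
has nonnegative cost under $\tau$. The expected energy is thus at most
$\LP_k+2(r-1)w_1n^2/k$, which proves (b). \qed

\end{document}
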